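# WHEN MUON RUNS AWAY: POLYNOMIAL HITTING TIMES AND ERROR GROWTH ON THE MATRIX QUADRATIC

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

On the single-layer model $F(W)=\|AWB-C\|_F^2$, the idealized Muon flow reaches the optimum in finite time. If the initial error is aligned with the curvature, this time does not depend on the conditioning. We show that without alignment it can be polynomial in the condition number. Let both Gram matrices have geometrically spaced eigenvalues and condition number $\kappa$, in any dimension above a constant multiple of $\log\kappa$. We construct a rank-two initial error of norm one from which Muon moves *away* from the optimum at a linear rate for a time $\kappa^{\alpha}$, where $\alpha>0$ is an absolute constant. The worst-case hitting time is therefore $\kappa^{\Theta(1)}$, and it can be exponential in the dimension. Normalized gradient flow solves the same instances in time $O(\sqrt{\log\kappa})$. The result holds on an open set of initializations and for discrete Muon with small steps, with or without momentum. The proof finds an explicit family of waves that travel down the curvature spectrum without losing amplitude, and amplifies them by a slow periodic change of shape.

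## 1 INTRODUCTION

Muon replaces a gradient or momentum matrix by its polar factor (Jordan et al., 2024), which makes it a steepest descent method for the spectral norm (Bernstein & Newhouse, 2024). A common explanation of its success is that this step removes ill-conditioning. Anonymous (2027) examines that explanation on a local model of one dense layer,
$$F(W)-F^\star=\operatorname{tr}(E^\top PEQ),\qquad E=W-W^\star,\quad P=A^\top A,\quad Q=BB^\top. \tag{1}$$
That paper proves that the Muon flow reaches $W^\star$ at a time
$$T_\star\le \sqrt{(F(W_0)-F^\star)/(p_{\min}q_{\min})}. \tag{2}$$

It also gives two reasons to suspect that (2) is far too pessimistic. For diagonal $P,Q,E_0$, the hitting time equals $\|E_0\|_{\rm op}$ whatever the curvature. In its experiment with geometrically spaced spectra, the hitting time increases about sixfold while the bound increases a hundredfold. We ask whether Muon always removes the conditioning of (1), at least up to logarithms.

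**A polynomial lower bound.** It does not, even for geometrically spaced spectra. We construct initial errors with $\|E_0\|_F=1$ such that
$$\|E_t\|_{\rm op}\ge c_0(1+t)\qquad\text{for }0\le t\le\kappa^{\alpha}.$$
Muon moves at spectral speed at most one, so this growth is the fastest possible up to the constant. The loss decreases throughout, because the error migrates into directions of smaller and smaller curvature.

**The mechanism.** The error is symmetric, with one positive and one negative eigenvalue. Each eigenvector occupies a band of the curvature spectrum, and both bands drift toward low curvature. One eigenvalue can grow at the expense of the other, at an exchange rate that depends on the distance between the bands. We transfer amplitude one way when the bands are close and transfer it back when they are far apart. Each cycle multiplies both eigenvalues by a fixed factor greater than one and crosses a fixed number of octaves of curvature.

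**Contributions.**

1. We prove that the worst-case hitting time on (1) is polynomial in the condition number and can be exponential in the dimension. The same is true of the largest distance from the optimum along the trajectory (Section 4).
2. We give a closed system for rank-two trajectories, with an angle test that certifies them as Muon flows (Section 5).
3. We find explicit traveling waves of this system and construct exact growing solutions from them (Section 6).

## 2 RELATED WORK

**Muon and conditioning.** Ma et al. (2026) prove condition-number-free rates for matrix factorization and for an instance of (1) arising in in-context learning. Their analysis reduces the dynamics to independent scalar recursions. Gonon et al. (2026) observe on quadratics that the condition number alone does not predict whether Muon beats gradient descent. Tao et al. (2026) obtain stochastic lower bounds by embedding sign descent into Muon along fixed singular directions. Diagonal instances of (1) are easy, so our construction needs singular vectors that move.

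**Bounded iterates.** The star-convex guarantees of Shen et al. (2025) assume $\|W_k-W^\star\|_{\rm op}\le D_{\rm op}$ along the whole run. Their comparison with gradient descent takes $D_{\rm op}\approx\|W_0-W^\star\|_{\rm op}$, on experimental grounds. We show that these two quantities can differ by a power of $\kappa$ on (1).

**Path lengths and extinction times.** Gupta et al. (2021) show that the worst-case length of gradient flow on a quadratic, relative to the initial distance, is $\Theta(\min\{\sqrt d,\sqrt{\log\kappa}\})$. For a single row, Muon is normalized gradient flow, so their result gives a $\sqrt{\log\kappa}$ lower bound for our problem. It is the strongest published one that we know. Bungert et al. (2021) bound extinction times for gradient flows of one-homogeneous functionals, a class that contains the flow studied here.

**Methods.** Our factored equations resemble dynamical low-rank approximation (Koch & Lubich, 2007) and Moser's (1975) evolution of spectral measures. Slow modulation of a family of waves goes back to Whitham (1974). Net motion produced by a cyclic change of shape is a geometric phase (Shapere & Wilczek, 1989). Our correction step uses the Fourier division argument behind Wiener's (1932) Tauberian theorem.

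## 3 PRELIMINARIES

Let $P,Q$ be positive definite. Write $G=PEQ=\frac12\nabla F$ and $\langle E,E'\rangle_H=\langle E,PE'Q\rangle$, so that $F-F^\star=\|E\|_H^2$. We use $[S,T]=ST-TS$ and $\{S,T\}=ST+TS$. The symbols $\lesssim$ and $\asymp$ hide positive constants.

A matrix $U$ belongs to $\partial\|G\|_*$ exactly when $\|U\|_{\rm op}\le1$ and $\langle U,G\rangle=\|G\|_*$. The polar factor $\operatorname{msgn}(G)$ is one such matrix. Because it is discontinuous where the rank drops, we define the **Muon flow** by
$$-\dot E_t\in\partial\|G_t\|_*. \tag{3}$$
This is the subgradient flow of $E\mapsto\|PEQ\|_*$ for the inner product $\langle\cdot,\cdot\rangle_H$. A finite convex function on a Euclidean space has a unique subgradient flow from each initial point (Brezis, 1973), so (3) is well posed. Every solution of $\dot E=-\operatorname{msgn}(G)$ solves it. Let $T_\star$ be the first time at which $E_t=0$.

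**Discrete Muon** with momentum $\nu\in[0,1)$ is
$$E_{k+1}=E_k-\eta_k\operatorname{msgn}(M_k),\qquad M_k=\nu M_{k-1}+(1-\nu)G_k,\qquad M_0=G_0. \tag{4}$$
We place iterate $k$ at time $\sum_{i<k}\eta_i$ and interpolate linearly. Time thus measures the total learning rate spent.

For a Lipschitz curve with $\|\dot E_t\|_{\rm op}\le1$, define its *defect* $d_t=\|G_t\|_*+\langle G_t,\dot E_t\rangle\ge0$. The defect vanishes almost everywhere exactly when the curve solves (3).

**Lemma 3.1** (Comparison). *Any two such curves satisfy*
$$\|E_t-\tilde E_t\|_H^2\le\|E_0-\tilde E_0\|_H^2+2\int_0^t(d_s+\tilde d_s)\,ds.$$
*For $N\times N$ matrices and $\eta_k\le\eta$, the interpolation of (4) has defect at most $2N\|P\|_{\rm op}\|Q\|_{\rm op}\,\eta/(1-\nu)$.*

Proof: Appendix A.1. In particular, (3) is the small-step limit of (4).

**Proposition 3.2** (Upper bounds). *Let $R=\|E_0\|_{\rm op}>0$, and let $S$ be the right side of (2). Along (3),*
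$$\|E_t\|_H^2\le(1+t/R)^{-2}\|E_0\|_H^2,\qquad T_\star\le2\sqrt{RS}.$$

Proof: Appendix A.2.

## 4 POLYNOMIAL HITTING TIMES

**Theorem 4.1** (Error growth). *There are absolute constants $\alpha,\gamma,c_0,C_0>0$ with the following property. Let $\kappa\ge C_0$, $N\ge C_0\log\kappa$, and*
$$P=Q=\operatorname{diag}\big(\kappa^{-j/(N-1)}\big)_{j=0}^{N-1}.$$
*There is a symmetric rank-two matrix $E_0$ with $\|E_0\|_F=1$ whose Muon flow satisfies, for all $0\le t\le\kappa^\alpha$,*
$$\|E_t\|_{\rm op}\ge c_0(1+t),\qquad c_0(1+t)^{-\gamma}\le\frac{F(W_t)-F^\star}{F(W_0)-F^\star}\le C_0(1+t)^{-\gamma}. \tag{5}$$
*The same bounds hold from every initial error within Frobenius distance $1/\kappa$ of $E_0$. They also hold for (4) from all these initial errors, provided $\eta_k\le(1-\nu)/(N\kappa^2)$.*

Proof: Appendix A.7, using Sections 5 and 6.

**Corollary 4.2** (Worst-case hitting time). *Let $\mathcal T(\kappa)$ be the supremum of $T_\star/\|E_0\|_F$ over all instances of (1) in which $P$ and $Q$ have condition number at most $\kappa$. For $\kappa\ge C_0$,*
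$$\kappa^\alpha\le\mathcal T(\kappa)\le2\sqrt\kappa.$$
*For all large $N$, some $N\times N$ instance has $T_\star\ge e^{\alpha N/C_0}\|E_0\|_F$.*

*Proof.* The lower bounds follow from (5), with $\kappa=e^{N/C_0}$ for the last one. The upper bound follows from Proposition 3.2, since $R\le\|E_0\|_F$ and $S\le\kappa\|E_0\|_F$. □

Because $E_0$ has rank two, the lower bounds hold up to a factor $\sqrt2$ whether the initial error is measured in the spectral, Frobenius or nuclear norm.

**Remark 4.3** (Comparison with normalized gradient flow). The flow $\dot E=-G/\|G\|_F$ also has spectral speed at most one. It never increases $\|E\|_F$. Its hitting time is the length of the gradient flow path, which is $O(\sqrt{\log\kappa})$ on these instances (Gupta et al., 2021). Orthogonalizing the gradient can therefore take exponentially longer than normalizing it.

## 5 RANK-TWO DYNAMICS

From now on $P=Q$. We allow $P$ to be a positive multiplication operator on $\ell^2(\mathbb Z)$ or $L^2(\mathbb R;\mathbb R^2)$, and return to finite matrices at the end.

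Let $X$ have two independent columns in the domain of $P$, and set $m_k=X^\top P^kX$ for $k=0,1,2$. Let $\Xi$ be a symmetric $2\times2$ matrix with $\det\Xi<0$. For $m\succ0$, the matrix $\Xi^{-1}m$ has one positive and one negative eigenvalue. Define
$$\mathcal D(\Xi,m)=\operatorname{sgn}(\Xi^{-1}m)\,\Xi^{-1},\qquad \mathcal Z(\Xi,m)=\mathcal D(\Xi,m)\,m\,\Xi^{-1},$$
where $\operatorname{sgn}$ replaces eigenvalues by their signs. Both matrices are symmetric, because $f(\Xi^{-1}m)\Xi^{-1}$ is symmetric for every polynomial $f$. Consider the system
$$\dot X=-PX\,\mathcal D(\Xi,m_2),\qquad \dot\Xi=-\mathcal Z(\Xi,m_2),\qquad \Xi^2=m_1,\qquad E=X\Xi^{-1}X^\top. \tag{6}$$

Write $E=e_+f_+f_+^\top-e_-f_-f_-^\top$ with $e_\pm>0$ and orthonormal $f_\pm$. Let $\Pi$ be the orthogonal projection onto the range of $E$. Let $w_\pm$ be unit eigenvectors of $G=PEP$ for its positive and negative eigenvalues. Set
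$$\delta_\pm=2\|\Pi w_\pm\|^2-1,\qquad \beta_\pm=\frac{\langle w_\pm,f_\mp\rangle}{\langle w_\pm,f_\pm\rangle}.$$
The condition $\delta_\pm\ge0$ says that $w_\pm$ lies within $45^\circ$ of the range of $E$.

**Lemma 5.1** (Angle test). *Along a $C^1$ solution of (6):*

*(a) If $\delta_+,\delta_-\ge0$, then $-\dot E\in\partial\|G\|_*$.*

*(b) If $\langle w_\pm,f_\pm\rangle\ne0$ and $|\beta_+\beta_-|<1$, then*
$$\delta_\pm=-\langle w_\pm,f_\pm\rangle^2\,\frac{1-\beta_+\beta_-}{1+\beta_+\beta_-}\,\big(\dot e_\pm+\beta_\pm^2\,\dot e_\mp\big). \tag{7}$$

Proof: Appendix A.3.

Under the hypotheses of (b), it therefore suffices to arrange
$$\dot e_++\beta_+^2\dot e_-<0,\qquad \dot e_-+\beta_-^2\dot e_+<0.$$
These inequalities prevent $e_+$ and $e_-$ from growing at the same instant. They allow net growth of both when the exchange rates $\beta_\pm^2$ vary in time.

## 6 TRAVELING WAVES AND AMPLIFICATION

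### 6.1 A moving frame

Choose functions $a(u)>0$ and $\omega(u)$ of a new time $u$, and write primes for $u$-derivatives. Put
$$dt=a\,du,\qquad \Omega=\begin{pmatrix}0&\omega\\-\omega&0\end{pmatrix},\qquad O'=-\Omega O,\quad O(0)=I.$$
In (6), substitute $ae^{-u/2}XO$ for $X$ and $ae^{-u}O^\top\Xi O$ for $\Xi$. The system becomes
$$X'=X\big((\tfrac12-\tfrac{a'}a)I+\Omega\big)-e^uPXD,\qquad \Xi'=(1-\tfrac{a'}a)\Xi+[\Xi,\Omega]-Z, \tag{8}$$
$$D=\mathcal D(\Xi,m_2),\qquad Z=\mathcal Z(\Xi,m_2),\qquad \Xi^2=m_1. \tag{9}$$
In these variables $m_k=X^\top(e^uP)^kX$ and $E=aX\Xi^{-1}X^\top$.

### 6.2 Explicit waves

Let $P$ be multiplication by $e^{-y}$ on $L^2(\mathbb R;\mathbb R^2)$. A *traveling wave* is a solution of (8)–(9) with $a=1$, constant $\Xi,D,Z,\omega$, and
$$X(y)=h^{1/2}\Phi(u-y),\qquad \frac{d\Phi}{dx}=\Phi\big(\tfrac12I+\Omega-e^xD\big),\qquad\Phi(0)=I, \tag{10}$$
for some $h\succ0$. Its eigenvalues $e_+$ and $-e_-$ are constant in time.

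**Proposition 6.1** (A two-parameter family). *There is $b_0>0$ such that the following holds for $0<\mu\le\frac14$ and $0<b\log(1/\mu)\le b_0$. With $\sigma=\sqrt{1-\mu b^2}$, there is a traveling wave, depending smoothly on $(b,\mu)$, for which*
$$D=\begin{pmatrix}\mu&0\\0&1\end{pmatrix},\qquad \Xi=\begin{pmatrix}\sigma/\mu&b\\b&-\sigma\end{pmatrix},\qquad \omega=\frac{\sigma b(1-\mu)^2}{2(1+\mu)}. \tag{11}$$
*It satisfies $\operatorname{tr}(\Xi^{-1}m_2)>0$ and $\langle w_\pm,f_\pm\rangle\ne0$. With $\chi=\log(e_+/e_-)$, and uniformly in $(b,\mu)$,*
$$\beta_+^2\asymp b^2\mu,\qquad \beta_-^2\asymp b^2/\mu,\qquad \chi\asymp b^2,\qquad\partial_b\chi>0. \tag{12}$$

Proof: Appendix A.4. The parameter $\log(1/\mu)$ is the distance between the two bands, and $b$ measures their coupling.

### 6.3 A cycle with net gain

**Lemma 6.2** (Amplifying loop). *There are a smooth $1$-periodic family of these waves, indexed by $\vartheta$ and with $|\beta_+\beta_-|<1$, and a smooth $1$-periodic function $\lambda$ with $\int_0^1\lambda>0$, such that the rates $s_\pm=\lambda e_\pm+\partial_\vartheta e_\pm$ satisfy*
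$$s_\pm+\beta_\pm^2s_\mp<0\qquad\text{for every }\vartheta. \tag{13}$$

Proof: Appendix A.5.

Fix this loop. Traversing it slowly gives an approximate solution. The next result corrects it to an exact one, on a discrete spectrum.

**Proposition 6.3** (An exact growing solution). *There are $\varepsilon,\Delta_0,c>0$, with $|\varepsilon\lambda|\le\frac14$, such that the following holds. Let $y_j=y_0+j\Delta$ for $j\in\mathbb Z$, where $0<\Delta\le\Delta_0$, and let $P=\operatorname{diag}(e^{-y_j})$. With $a'/a=\varepsilon\lambda(\varepsilon u)$ and $\omega=\omega(\varepsilon u)$, the system (8)–(9) has a solution for all $u\in\mathbb R$ with $\delta_\pm>0$.*

*The matrices $\Xi^{\pm1}$, $m_0^{\pm1}$ and $m_2$ are bounded, and the rows $x_j$ of $X$ satisfy*
$$\|x_j(u)\|^2\lesssim\Delta\,\mathsf w(u-y_j),\qquad \mathsf w(x)=\exp(x/2-ce^x). \tag{14}$$
*All bounds are uniform in $u$, $y_0$ and $\Delta$.*

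Proof: Appendix A.6.

At time $u$, this solution is concentrated at curvatures of order $e^{-u}$ and has norm of order $e^{gu}$, where $g=\varepsilon\int_0^1\lambda>0$. Restricting it to $N$ consecutive coordinates gives Theorem 4.1.

## 7 LIMITATIONS AND DISCUSSION

The exponent $\alpha$ comes from a slow-modulation argument. It is small, and we have not computed it or $C_0$. The optimal exponent in Corollary 4.2 lies in $(0,\frac12]$ and remains open.

The theorem is a worst-case statement. Its bad initializations form an open but small set, so it is consistent with the favorable experiment of Anonymous (2027). It shows that a general explanation of that experiment must use some property of the initialization beyond its norm.

The discrete statement requires polynomially small steps. We do not treat large steps, minibatch noise, Newton–Schulz approximations or weight decay.

## 8 CONCLUSION

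The curvature-independent hitting time of Muon on aligned matrix quadratics does not extend to general initial errors, even up to logarithmic factors. A rank-two error can grow linearly for a time polynomial in the condition number while the loss keeps decreasing. For Muon without weight decay, the largest distance from the optimum therefore cannot in general be replaced by the initial distance, even on the single-layer quadratic model.

## A PROOFS

### A.1 Proof of Lemma 3.1 (comparison)

Both velocities have spectral norm at most one, so
$$\tfrac12\tfrac d{dt}\|E-\tilde E\|_H^2=\langle G-\tilde G,\dot E-\dot{\tilde E}\rangle\le\langle G,\dot E\rangle+\|G\|_*+\langle\tilde G,\dot{\tilde E}\rangle+\|\tilde G\|_*=d+\tilde d.$$

For (4), put $\ell=N\|P\|_{\rm op}\|Q\|_{\rm op}\eta$. During one step $G$ changes by at most $\ell$ in nuclear norm. Since $G_k-M_k=\nu(G_k-M_{k-1})$, induction gives $\|G_k-M_k\|_*\le\nu\ell/(1-\nu)$. During step $k$, therefore,
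$$d_t=\|G_t\|_*-\langle G_t,\operatorname{msgn}M_k\rangle\le2\|G_t-M_k\|_*\le 2\ell/(1-\nu).\qquad\square$$

### A.2 Proof of Proposition 3.2 (upper bounds)

Let $f=\|E\|_H^2=\langle G,E\rangle$. Then $\dot f=-2\|G\|_*$ and $f\le(R+t)\|G\|_*$, which gives the first bound.

As in Anonymous (2027), the inequality $\|G\|_*\ge\|G\|_F\ge\sqrt{p_{\min}q_{\min}f}$ gives (2). Applying (2) from time $t$ yields $T_\star\le t+RS/(R+t)$. Since $S\ge R$, we may take $t=\sqrt{RS}-R$. □

### A.3 Proof of Lemma 5.1 (angle test)

Write $D=\mathcal D(\Xi,m_2)$, $Z=\mathcal Z(\Xi,m_2)$ and $K=\Xi^{-1}m_2$. By (6),
$$U:=-\dot E=PXD\Xi^{-1}X^\top+X\Xi^{-1}D(PX)^\top-X\Xi^{-1}Z\Xi^{-1}X^\top.$$
Using $m_1=\Xi^2$ and $Z\Xi=Dm_2$, we get $UPX=PX\operatorname{sgn}K$. Also $GPX=PXK$. Hence
$$Uw_\pm=\pm w_\pm,\qquad \langle U,G\rangle=\|G\|_*,\qquad (I-\Pi)U(I-\Pi)=0. \tag{15}$$

**(a)** Since $U$ is symmetric, it remains to show $|\langle\zeta,U\zeta\rangle|\le\|\zeta\|^2$ for $\zeta\perp w_\pm$. The matrix $m_1$ is invertible, so $\Pi$ maps $\operatorname{span}(w_+,w_-)$ onto the range of $E$. Choose $\xi=\zeta+a_+w_++a_-w_-$ with $\Pi\xi=0$. By (15),
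$$0=\langle\xi,U\xi\rangle=\langle\zeta,U\zeta\rangle+a_+^2-a_-^2.$$
The hypothesis gives $\|(I-\Pi)w_\pm\|^2\le\frac12$, so
$$a_\pm^2=\langle\xi,(I-\Pi)w_\pm\rangle^2\le\tfrac12\big(\|\zeta\|^2+a_+^2+a_-^2\big).$$
Thus $|a_+^2-a_-^2|\le\|\zeta\|^2$, as required.

**(b)** By (15), $V:=\Pi U\Pi=\Pi U+U\Pi-U$. It follows that
$$\langle w_\pm,Vw_\pm\rangle=\pm\delta_\pm,\qquad\langle w_+,Vw_-\rangle=0.$$
In the basis $(f_+,f_-)$, first-order perturbation of simple eigenvalues gives
$$V=\begin{pmatrix}-\dot e_+&v\\v&\dot e_-\end{pmatrix}$$
for some $v$. In the same basis, $\Pi w_+=\langle w_+,f_+\rangle(1,\beta_+)$ and $\Pi w_-=\langle w_-,f_-\rangle(\beta_-,1)$. The mixed identity gives
$$v=\frac{\beta_-\dot e_+-\beta_+\dot e_-}{1+\beta_+\beta_-}.$$
Substituting this into the other two identities gives (7). □

### A.4 Proof of Proposition 6.1 (traveling waves)

**Step 1: a moment recursion.** For $\operatorname{Re}\zeta\ge0$, define
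$$m_\zeta[h]=\int_{\mathbb R}e^{\zeta x}\,\Phi(x)^\top h\,\Phi(x)\,dx.$$
The matrix $\Phi(x)$ is $O(e^{x/2})$ as $x\to-\infty$ and $O(e^{x/2-\mu e^x})$ as $x\to\infty$. Integration by parts gives
$$(\zeta+1)m_\zeta+[m_\zeta,\Omega]=\{D,m_{\zeta+1}\}. \tag{16}$$
Since $D\succ0$, the map $\{D,\cdot\}$ is invertible. Thus $m_\zeta$ determines $m_{\zeta+1}$.

**Step 2: the candidate moments.** Put $\rho=(1-\mu)/(1+\mu)$. From (11),
$$J:=D\Xi=\begin{pmatrix}\sigma&\mu b\\b&-\sigma\end{pmatrix},\qquad J^2=I,\qquad \Xi^{-1}=\begin{pmatrix}\mu\sigma&\mu b\\\mu b&-\sigma\end{pmatrix}.$$
The stationary form of the second equation in (8) requires
$$Z=\Xi+[\Xi,\Omega]=\begin{pmatrix}\sigma/\mu-2\omega b&b+\omega\sigma(1+\mu)/\mu\\ b+\omega\sigma(1+\mu)/\mu&-\sigma+2\omega b\end{pmatrix}.$$
The product $JZ$ is symmetric exactly when $2\omega(1+\mu)=\sigma b(1-\mu)^2$, which is the choice in (11). Define the symmetric matrices
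$$m_2=\Xi JZ\Xi=D^{-1}Z\Xi,\qquad m_1=\Xi^2=\begin{pmatrix}\sigma^2/\mu^2+b^2&\sigma b(1-\mu)/\mu\\ \sigma b(1-\mu)/\mu&\sigma^2+b^2\end{pmatrix}.$$
They satisfy (16) with $\zeta=1$, because $\{D,m_2\}=\{Z,\Xi\}=2m_1+[m_1,\Omega]$.

Solving the three linear equations (16) with $\zeta=0$ gives
$$m_0=\begin{pmatrix}n_1/\mu&\tau\\\tau&n_2\end{pmatrix},\qquad \tau=\frac{\sigma b\rho\,\big(4+2b^2(1-\mu)^2\big)}{1+4\omega^2}, \tag{17}$$
$$n_1=2(\sigma^2+\mu^2b^2)+2\mu\omega\tau,\qquad n_2=2(\sigma^2+b^2)-2\omega\tau.$$
In particular, $n_1,n_2=2+O(b^2)$, $\tau=4\rho b+O(b^3)$ and $\omega\asymp b$. All error terms in this proof are uniform in $\mu$.

**Step 3: realization with $h\succ0$.** Write $p=e^x$ and $\Phi=\sqrt p\,(\psi_1,\psi_2)$. The columns satisfy
$$\partial_p\psi_1=-\mu\psi_1-\omega\psi_2/p,\qquad \partial_p\psi_2=-\psi_2+\omega\psi_1/p.$$
For $\omega=0$ the solutions are $\psi_1^0=e^{-\mu(p-1)}(1,0)^\top$ and $\psi_2^0=e^{-(p-1)}(0,1)^\top$.

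For $p\le1$, the columns are bounded and $\|\psi_i-\psi_i^0\|\lesssim\omega|\log p|$. For $p\ge1$, skew-symmetry of $\Omega$ gives $\|\psi_i\|\le e^{-\mu(p-1)}$. Variation of constants then gives
$$\|\psi_1-\psi_1^0\|\le\omega e^{-\mu(p-1)}\log p,$$
$$\|\psi_2-\psi_2^0\|\le\omega\int_1^pe^{-(p-v)}e^{-\mu(v-1)}\frac{dv}v\lesssim\frac{\omega e^{-\mu(p-1)}}p.$$
Since $m_0[h]_{ij}=\int_0^\infty\psi_i^\top h\psi_j\,dp$, these bounds imply
$$\big(\mu\, m_0[h]_{11},\ m_0[h]_{12},\ m_0[h]_{22}\big)=\Big(\tfrac{e^{2\mu}}2h_{11},\ \tfrac{e^{1+\mu}}{1+\mu}h_{12},\ \tfrac{e^2}2h_{22}\Big)+O\big(b\log(1/\mu)\,\|h\|\big).$$
For small $b_0$ this linear map is invertible. The solution of $m_0[h]=m_0$ is
$$h=\operatorname{diag}(4e^{-2\mu},4e^{-2})+O(b_0)\succ0,$$
and it depends smoothly on $(b,\mu)$. By (16), also $m_1[h]=m_1$ and $m_2[h]=m_2$. In particular $m_2\succ0$.

Let $K=\Xi^{-1}m_2=JZ\Xi$. From $JZ=ZJ^\top$ and $J^\top\Xi=\Xi J$ we get $KJ=JK=Dm_2$, which has positive eigenvalues. Hence $J=\operatorname{sgn}K$, and (9) holds. So (10) is a traveling wave. Moreover,
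$$\operatorname{tr}K=\operatorname{tr}(D^{-1}Z)=\mu^{-2}(1-\mu)\big(\sigma(1+\mu)-2\mu\omega b\big)>0.$$

**Step 4: eigenvalues.** The nonzero eigenvalues of $E$ are those of
$$\Xi^{-1}m_0=\begin{pmatrix}\sigma n_1+\mu b\tau&\mu(\sigma\tau+bn_2)\\ bn_1-\sigma\tau&\mu b\tau-\sigma n_2\end{pmatrix}. \tag{18}$$
The diagonal entries are even in $b$ and the off-diagonal entries are odd. Thus $e_\pm=2+O(b^2)$ are analytic in $(b^2,\mu)$ near $\{0\}\times[0,\frac14]$. Taking the trace,
$$e_+-e_-=\big(4\rho(1+\mu^2)-2(1-\mu^2)\big)b^2+O(b^4)=2\rho(1-\mu)^2b^2+O(b^4).$$
Therefore $\chi=\rho(1-\mu)^2b^2+O(b^4)$, and $\partial_b\chi>0$ for small $b>0$.

**Step 5: exchange rates.** We have $f_\pm\propto Xg_\pm$, where $g_\pm$ are the eigenvectors of (18):
$$g_+=\big(1,\ b(\tfrac12-\rho)+O(b^3)\big),\qquad g_-=\big(-\mu b(\tfrac12+\rho)+O(\mu b^3),\ 1\big).$$
By (17), $\|Xg_+\|^2\asymp1/\mu$ and $\|Xg_-\|^2\asymp1$.

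Likewise $w_\pm\propto PXv_\pm$, where $v_+=(1,\frac b{1+\sigma})$ and $v_-=(-\frac{\mu b}{1+\sigma},1)$ are the eigenvectors of $J$. Multiplying by $m_1$,
$$\mu^2m_1v_+=\big(1+O(b^2),\ \mu b(1-\tfrac\mu2)+O(\mu b^3)\big),$$
$$m_1v_-=\big(\tfrac b\mu(\tfrac12-\mu)+O(b^3/\mu),\ 1+O(b^2)\big).$$
Up to factors $1+O(b^2)$, the four inner products are therefore
$$\mu^2g_+^\top m_1v_+=1,\qquad \mu^2g_-^\top m_1v_+=-\mu\omega,\qquad g_-^\top m_1v_-=1,\qquad g_+^\top m_1v_-=\omega/\mu.$$
Dividing by $\|Xg_\pm\|$ gives $\langle w_\pm,f_\pm\rangle\neq0$, $|\beta_+|\asymp\omega\sqrt\mu$ and $|\beta_-|\asymp\omega/\sqrt\mu$. □

### A.5 Proof of Lemma 6.2 (amplifying loop)

By (12), we may use $(\chi,\mu)$ as coordinates on the family. For small $q>0$, consider the rectangle
$$q\le\chi\le2q,\qquad q^3\le\mu\le\tfrac14.$$
It lies in the range of Proposition 6.1, since $b\log(1/\mu)\lesssim\sqrt q\log(1/q)$. On it, $|\beta_+\beta_-|\lesssim q$, which is less than one for small $q$.

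Put $k_\pm=\beta_\pm^2e_\mp/e_\pm$, so that $k_+\asymp q\mu$ and $k_-\asymp q/\mu$. Set $\ell=s_+/e_+$. Then $s_-/e_-=\ell-\partial_\vartheta\chi$, and (13) is equivalent to
$$\ell<\Gamma:=\min\Big\{\frac{k_+}{1+k_+}\,\partial_\vartheta\chi,\ \frac1{1+k_-}\,\partial_\vartheta\chi\Big\}.$$

Traverse the boundary of the rectangle smoothly, pausing at the corners. Increase $\chi$ on the side $\mu=\frac14$, where both coefficients are $\gtrsim q$. Decrease $\chi$ on the side $\mu=q^3$, where both are $\lesssim q^2$. On the other two sides $\Gamma=0$. Hence, for absolute constants $c_1,c_2>0$,
$$\int_0^1\Gamma\,d\vartheta\ge c_1q^2-c_2q^3,$$
which is positive for small $q$.

The function $\Gamma$ is continuous and periodic, so there is a smooth periodic $\ell<\Gamma$ with positive integral. Take $\lambda=\ell-\partial_\vartheta\log e_+$. □

### A.6 Proof of Proposition 6.3 (an exact growing solution)

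Stars denote the data of the wave at a given point of the loop. Constants may depend on the loop. The unknown will be a small correction to $Z$. We let the profile $h$ depend on this correction in a way that makes the resulting fixed-point map a contraction.

**Step 1: recovering $D$ from $Z$.** Near the pairs $(\Xi_*,Z_*)$, define
$$\mathcal B(\Xi,Z)=\operatorname{sgn}\big(Z\Xi-\tfrac12\operatorname{tr}(Z\Xi)I\big)\,\Xi^{-1}.$$
Suppose $K=\Xi^{-1}m$ has positive trace. Then $\mathcal Z(\Xi,m)\Xi=K\operatorname{sgn}K$ has distinct eigenvalues, and the larger one belongs to the positive eigenvector of $K$. Therefore
$$\mathcal B(\Xi,\mathcal Z(\Xi,m))=\mathcal D(\Xi,m). \tag{19}$$
Near the loop, $\mathcal B$ is smooth, symmetric and positive definite. By (19), $m=\mathcal B^{-1}\mathcal Z\,\Xi$ can be recovered smoothly from $\Xi$ and $\mathcal Z(\Xi,m)$. So $\partial_m\mathcal Z$ is invertible on the space $\mathrm{Sym}_2$ of symmetric $2\times2$ matrices.

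**Step 2: the fixed-point map.** Let $r(\vartheta,v)$ be a kernel with values in the linear maps of $\mathrm{Sym}_2$. We require it to be smooth and periodic in $\vartheta$, with all $\vartheta$-derivatives uniformly Schwartz in $v$. It is chosen in Step 3.

Take parameters $(z,\vartheta,\varepsilon)$, where $z:\mathbb R\to\mathrm{Sym}_2$ is bounded and continuous and $\|z\|_\infty+|\varepsilon|$ is small. At time $u$, evaluate $\lambda$, $\Omega$, $r$ and all starred quantities at the phase $\vartheta+\varepsilon u$. Define, in order,
$$\begin{aligned}
&Z=Z_*+z,\\
&\Xi=\text{the bounded solution of }\ \Xi'=(1-\varepsilon\lambda)\Xi+[\Xi,\Omega]-Z,\\
&D=\mathcal B(\Xi,Z),\\
&h(u)=h_*+\int r(\vartheta+\varepsilon u,v)\,z(u-v)\,dv,\\
&\Phi_y'=\Phi_y\big((\tfrac12-\varepsilon\lambda)I+\Omega-e^{u-y}D\big),\qquad\Phi_y(y)=I,\\
&m_k(u)=\int e^{k(u-y)}\,\Phi_y(u)^\top h(y)\,\Phi_y(u)\,dy .
\end{aligned} \tag{20}$$
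Set
$$\mathcal G(z,\vartheta,\varepsilon)=\mathcal Z(\Xi(0),m_2(0))-Z_*(\vartheta).$$

We check that this is well defined and smooth. Assume $|\varepsilon\lambda|\le\frac14$. The map $S\mapsto[S,\Omega]$ is skew-adjoint. Hence the bounded solution $\Xi(u)$ is unique, and it is an integral of $Z(v)$ over $v\ge u$ against a kernel of norm at most $e^{-3(v-u)/4}$. The difference $\Xi-\Xi_*$ solves the same equation with forcing $z+O(\varepsilon)$, so it is $O(\|z\|_\infty+|\varepsilon|)$ uniformly in $u$. Consequently $D$ and $h$ are bounded and uniformly positive definite.

Because $\Omega$ is skew, Grönwall's inequality gives, for some $c>0$,
$$\|\Phi_y(u)\|^2\lesssim\mathsf w(u-y). \tag{21}$$

Derivatives of $\Xi(u)$, $D(u)$ and $h(u)$ in $(z,\vartheta,\varepsilon)$, of any fixed order, grow at most polynomially in $|u|$. By Duhamel's formula, a parameter derivative of $\Phi_{-x}(0)$ is a sum of iterated integrals of products of propagators over consecutive subintervals between $-x$ and $0$. The Grönwall bounds for these propagators multiply to the bound for the whole interval. Such a derivative is therefore bounded by
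$$\mathsf w(x)^{1/2}\times\text{a polynomial in }|x|\text{ and }e^x. \tag{22}$$
The same bound holds for the $x$-derivatives of $\Phi_{-x}(0)$ and $\partial_z\Phi_{-x}(0)$. Indeed, $x$ enters only through the initial time and the factor $e^{u+x}$, so no derivative of $z$ is needed.

By dominated convergence, $\Xi(0)$, $m_0(0)$, $m_1(0)$, $m_2(0)$ and $\mathcal G$ are $C^2$ in $(z,\vartheta,\varepsilon)$, with bounded first and second derivatives. At $z=0$ and $\varepsilon=0$, (20) reproduces the traveling wave. Thus
$$\mathcal G(0,\vartheta,0)=0\qquad\text{for all }\vartheta. \tag{23}$$

**Step 3: choosing $r$.** At $z=0$ and $\varepsilon=0$, the linearization of (20) is translation invariant. Write $\mathrm d$ for first variations. Then
$$\mathrm d\Xi=k_\Xi*z,\qquad \mathrm dD=(\partial_Z\mathcal B)z+(\partial_\Xi\mathcal B)\,\mathrm d\Xi,\qquad \mathrm dm_2=k_D*\mathrm dD+k_h*\mathrm dh.$$
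Here $k_h(x)h=e^{2x}\Phi(x)^\top h\,\Phi(x)$. The kernel $k_D$ comes from Duhamel's formula and Fubini's theorem. A variation of $D$ at time $v$ affects $\Phi_{-x}(0)$ only if $|x|\ge|v|$, so $k_D$ decays exponentially by (21) and (22). Hence
$$\partial_z\mathcal G(0,\vartheta,0)\,z=\big((k_1+k_2*r)*z\big)(0),\qquad k_2=(\partial_m\mathcal Z)\,k_h .$$
The kernels $k_1,k_2$ do not depend on $r$. They and their $\vartheta$-derivatives decay exponentially.

We claim that $\hat k_2(\xi)$ is invertible for every real $\xi$. By Step 1, it suffices to show that $h\mapsto m_{2-i\xi}[h]$ is injective on complex symmetric matrices. If $m_{2-i\xi}[h]=0$, then (16) gives $m_{2-i\xi+j}[h]=0$ for all integers $j\ge0$. So every moment of
$$p\mapsto p^{1-i\xi}\,\Phi(\log p)^\top h\,\Phi(\log p),\qquad p>0,$$
vanishes. This function is integrable with an exponential tail. Its Fourier transform is therefore analytic in a strip and has all derivatives zero at the origin. The function vanishes identically, and $p=1$ gives $h=0$.

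Let $\varphi$ be a smooth, even, compactly supported function with $\varphi(0)=1$. Define
$$\hat r(\vartheta,\xi)=-\varphi(\xi/\Lambda)\,\hat k_2(\xi)^{-1}\hat k_1(\xi).$$
The kernel $r$ is real and has the regularity required in Step 2. With this choice, $k_1+k_2*r$ is the difference between $k_1$ and its convolution with an approximate identity. It tends to zero in $L^1$ as $\Lambda\to\infty$. The convergence is uniform in $\vartheta$, because the kernels $k_1$ form a compact subset of $L^1$. Fix $\Lambda$ so that
$$\|\partial_z\mathcal G(0,\vartheta,0)\|\le\tfrac14\qquad\text{for all }\vartheta. \tag{24}$$

**Step 4: an exact solution.** Let $T_uz=z(u+\cdot)$. By (24) and the $C^2$ bounds, there is $\varepsilon_1>0$ such that $\|\partial_z\mathcal G\|\le\frac12$ whenever $\|z\|_\infty,|\varepsilon|\le\varepsilon_1$. By (23), for small $\varepsilon>0$ the map
$$z\longmapsto\big(u\mapsto\mathcal G(T_uz,\varepsilon u,\varepsilon)\big) \tag{25}$$
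is a contraction of the ball of radius $\varepsilon_1$. Its fixed point satisfies $\|z\|_\infty\lesssim\varepsilon$.

Use this $z$ in (20) with $\vartheta=0$, and put $X(y)=h(y)^{1/2}\Phi_y(u)$. Then (8) holds. The fixed-point equation says $Z=\mathcal Z(\Xi,m_2)$ at every $u$, and (19) gives $D=\mathcal D(\Xi,m_2)$.

It follows that $\{D,m_2\}=\{Z,\Xi\}$. The bounded function $Y=m_1-\Xi^2$ therefore satisfies
$$Y'=2(1-\varepsilon\lambda)Y+[Y,\Omega].$$
Every nonzero solution of this equation is unbounded as $u\to\infty$, so $Y=0$. This proves (9).

**Step 5: the angle test.** By (23) and the $C^2$ bounds, $\partial_\vartheta\mathcal G=O(\|z\|_\infty+\varepsilon)=O(\varepsilon)$ at the fixed point and its translates. Comparing the fixed-point equation at $u+v$ and at $u$ gives
$$\|T_vz-z\|_\infty\le\tfrac12\|T_vz-z\|_\infty+O(\varepsilon^2|v|).$$
So $z$ is Lipschitz with constant $O(\varepsilon^2)$.

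Let $\hat e_+(u)$ and $-\hat e_-(u)$ be the eigenvalues of $\Xi^{-1}m_0$. The difference $\hat e_\pm(u)-e_{\pm*}(\varepsilon u)$ is a $C^2$ function of $(T_uz,\varepsilon u,\varepsilon)$ that vanishes at every point $(0,\vartheta,0)$. Its $z$-derivative is bounded and its $\vartheta$-derivative is $O(\varepsilon)$. This difference is therefore also Lipschitz in $u$ with constant $O(\varepsilon^2)$.

The eigenvalues of $E$ have moduli $e_\pm=a\hat e_\pm$, and $dt=a\,du$. Hence
$$\dot e_\pm=\varepsilon\lambda\hat e_\pm+\hat e_\pm'=\varepsilon\,s_\pm(\varepsilon u)+O(\varepsilon^2).$$
The quantities $\beta_\pm^2$, $\beta_+\beta_-$ and $\langle w_\pm,f_\pm\rangle^2$ are smooth functions of $(\Xi,m_0,m_2)$ near the loop. They differ from their starred values by $O(\varepsilon)$. By (7), (13) and compactness of the loop, $\delta_\pm\gtrsim\varepsilon$ for all $u$ once $\varepsilon$ is small. Fix such an $\varepsilon$.

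**Step 6: a discrete spectrum.** Define the rows
$$x_j(u)=\sqrt{2\Delta}\;\iota_j\,h(y_j)^{1/2}\Phi_{y_j}(u),$$
where $\iota_j=(1,0)$ for even $j$ and $\iota_j=(0,1)$ for odd $j$. In (20), replace $m_k$ by $\sum_je^{k(u-y_j)}x_j^\top x_j$.

This is a sum of two Riemann sums of mesh $2\Delta$, whose integrals add up to the original $m_k$. The error of a Riemann sum is at most its mesh times the total variation of the integrand. Since $r$ is Schwartz, $h'$ and $\partial_zh'$ are bounded. Together with (22), this shows that the moments and their $z$-derivatives change by $O(\Delta)$, uniformly in $u$ and $y_0$.

For small $\Delta$, the modified map (25) is therefore a $\frac34$-contraction of the same ball, and its fixed point is within $O(\Delta)$ of $z$. The argument of Step 4 shows that it solves (8)–(9). Finally,
$$\delta_\pm=2\,\frac{v_\pm^\top m_1m_0^{-1}m_1v_\pm}{v_\pm^\top m_2v_\pm}-1,$$
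where $v_\pm$ are the eigenvectors of $\Xi^{-1}m_2$. So $\delta_\pm$ change by $O(\Delta)$, and they remain positive for $\Delta\le\Delta_0$. The remaining bounds follow from closeness to the loop and from (21). □

### A.7 Proof of Theorem 4.1 (error growth)

Multiply $P=Q$ by $\sqrt\kappa$. This changes neither the trajectories nor the loss ratios. With $L=\log\kappa$, the eigenvalues become $e^{-y_j}$ for $0\le j<N$, where
$$y_j=-L/2+j\Delta,\qquad \Delta=L/(N-1).$$
For large $C_0$ we have $\Delta\le\Delta_0$. Extend the lattice to all $j\in\mathbb Z$, and let $E=aX\Xi^{-1}X^\top$ be the solution of Proposition 6.3. By Lemma 5.1(a), $U=-\dot E\in\partial\|G\|_*$.

Let $\Pi_N$ project onto the coordinates $0\le j<N$. Set $\tilde E=\Pi_NE\Pi_N$ and $\tilde G=\Pi_NG\Pi_N$, and let $t=0$ correspond to $u=0$. By (14), the discarded rows of $X(0)$ tend to zero in Frobenius norm as $\kappa\to\infty$. So for large $\kappa$ the matrix $\tilde E_0$ has rank two, and we can choose $a(0)\asymp1$ with $\|\tilde E_0\|_F=1$. This is the initial error in the theorem.

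**Sizes.** Put $g=\varepsilon\int_0^1\lambda\in(0,\frac14]$. For $u\ge0$,
$$a\asymp e^{gu}\asymp1+t,\qquad \|E\|_{\rm op}\lesssim a,\qquad \|G\|_*\lesssim ae^{-2u},\qquad \|E\|_H^2=a^2e^{-2u}\|\Xi\|_F^2\asymp a^2e^{-2u}. \tag{26}$$
Set $\alpha=g/9$. For large $\kappa$, the range $0\le u\le L/8$ covers $0\le t\le\kappa^\alpha$. We work in this range.

**Truncation.** A discarded row has $u-y_j<u-L/2$ or $u-y_j>L/2$. By (14),
$$\|(I-\Pi_N)\,e^uPX\|_F\lesssim e^u\kappa^{-1/2}.$$
Since $G=ae^{-2u}(e^uPX)\,\Xi^{-1}(e^uPX)^\top$, it follows that
$$\|G-\tilde G\|_*\lesssim ae^{-u}\kappa^{-1/2}. \tag{27}$$
The curve $\tilde E$ has spectral speed at most one. Its defect is $\|\tilde G\|_*-\langle\tilde G,U\rangle\le2\|G-\tilde G\|_*$. Hence
$$\int\tilde d\,dt\lesssim\kappa^{-1/2}\int_0^\infty a^2e^{-u}\,du\lesssim\kappa^{-1/2}.$$
Also, $\|\tilde E\|_H^2=\langle\tilde G,E\rangle$ differs from $\|E\|_H^2$ by $O(a^2e^{-u}\kappa^{-1/2})$. Since $e^u\le\kappa^{1/8}$,
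$$\|\tilde E_t\|_H\asymp ae^{-u}\gtrsim\kappa^{-1/8}. \tag{28}$$

**Comparison with Muon.** Let $\bar E$ be either the $N\times N$ Muon flow or the interpolation of (4), started within Frobenius distance $1/\kappa$ of $\tilde E_0$. Since $\|P\|_{\rm op}=\sqrt\kappa$, we have $\|\bar E_0-\tilde E_0\|_H\le\kappa^{-1/2}$. By Lemma 3.1 and the step-size assumption, the defect of $\bar E$ is at most $2/\kappa$. For $t\le\kappa^\alpha$, Lemma 3.1 then gives
$$\|\bar E_t-\tilde E_t\|_H\lesssim\kappa^{-1/4}.$$
By (28), this is at most $\frac12\|\tilde E_t\|_H$ for large $\kappa$. Therefore
$$\|\bar E_t\|_H^2\asymp a^2e^{-2u}\asymp(1+t)^{-\gamma},\qquad\gamma=2/g-2,$$
which is the loss estimate in (5). Finally, by (26) and (28),
$$\|\bar E_t\|_{\rm op}\ge\frac{\langle\bar E_t,\tilde G_t\rangle}{\|\tilde G_t\|_*}=\frac{\langle\bar E_t,\tilde E_t\rangle_H}{\|\tilde G_t\|_*}\ge\frac{\|\tilde E_t\|_H^2}{2\|G_t\|_*}\gtrsim a\asymp1+t.\qquad\square$$
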